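# A Classification of the Solution Concepts that Coevolutionary Algorithms with Local Selection Can Retain

Claude

*Autonomous unpublished manuscript*

## Abstract

A coevolutionary algorithm without an archive can lose a solution it has already found, especially while that solution is rare. Benford and Lehre asked for algorithms that keep arbitrarily rare solutions on general problem classes. We determine which classes admit such an algorithm when selection is *local*, meaning that each choice of parents sees only the payoffs among $k$ random members of each population and which of those members coincide. We require stability in large populations against every mutation operator of a fixed strength.

For every class of finite two-player games with solution sets of the form $A\times B$, the least $k$ that retains a proportion $\gamma$ of solution pairs is, as $\gamma\to0$, either bounded, or $\Theta(\gamma^{-1/4})$, or infinite. The case does not depend on the mutation strength. For classes that depend only on the order of payoffs, a single finite list of obstructions separates the first two cases. If such a class is given by finitely many forbidden patterns, its case is decidable. We apply these results to equilibrium, dominance, cooperative and max-min solution concepts.

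## 1 Introduction

Coevolutionary algorithms (CoEAs) evaluate each of two populations against the other. They are used to search for many kinds of solution, including Nash equilibria, dominant strategies, worst-case optima and optimal teams [13]. Because fitness is relative to the current opponents, a good strategy may look ordinary until its counterpart becomes common. Mutation can remove it in the meantime.

Benford and Lehre [2] made this problem precise. They call a CoEA *$\gamma$-stable* if, once a proportion $\gamma$ of its predator-prey pairs are solutions, it keeps that proportion for an exponentially long time. They proved mutation thresholds for two algorithms on strict Nash equilibria, but these guarantees disappear as $\gamma\to0$. For example, their general guarantee for tournament selection on zero-sum games needs $\Omega(\gamma^{-1/2})$ sampled individuals per selection. They single out the design of algorithms that remain stable down to $\gamma=0$ on general problem classes as perhaps the most important open direction. They also ask about dominant, evolutionarily stable and max-min strategies.

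Both questions lead to a more basic one: *which solution concepts can be retained while rare, and how much must selection look at in order to do so?* We answer this for every problem class in the framework of [2] and all local selection operators. Throughout, stability is required against all mutation operators of a fixed strength. We read stability "down to $\gamma=0$" as $\gamma$-stability of one algorithm for all small $\gamma>0$. We prove the following.

1. **A trichotomy** (Theorem 3.3). The number of individuals that a local operator must sample is $O(1)$, $\Theta(\gamma^{-1/4})$ or infinite. No other rate occurs, and no structural assumption on the class is needed. In the first case one operator works for all small $\gamma$ and makes a rare solution grow exponentially fast.
2. **A finite list of obstructions** (Theorems 3.6 and 3.7). For classes that depend only on the order of payoffs, the first two cases are separated by finitely many patterns, which we call ladders. For classes defined by finitely many forbidden order patterns, an algorithm decides which of the three cases holds.
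3. **A classification of standard solution concepts** (Theorems 3.8 to 3.10). Zero-sum strict equilibria and dominant strategies are in the first case. Cooperative optima are in the second. General-sum strict equilibria, evolutionarily stable strategies and max-min strategies are in the third. Moreover, operators that only compare strategies against a common opponent need $\Theta(\gamma^{-1/4})$ individuals even on zero-sum games.

### 1.1 Related work

The closest work is [2], from which we take the algorithmic model, the definition of stability, and the method of deducing stability from one-generation selection probabilities. Its positive results concern PDCoEA [10] and TSCoEA [9]. Its negative results for general operators show that mutation must not be too strong. Ours apply however weak the mutation is, and arise from what the payoffs fail to reveal.

Ficici [7] classified solution concepts by whether an algorithm that remembers every strategy it has seen makes monotonic progress. Archive methods provide such progress for particular concepts [5, 6]. We study algorithms with no memory beyond their populations. Panait, Tuyls and Luke [12] analysed the benefit of sampling many collaborators in cooperative games. Our cooperative example gives the optimal order of the sample size for retention.

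Several ideas in the proofs come from elsewhere. Amplifying a small advantage over random guessing follows the spirit of boosting [16]. The reduction to comparison-based rules by Ramsey's theorem is as in [11]. Our analysis of exchangeable arrays is modelled on Aldous–Hoover theory [1], and uses an entropy argument of the kind found in correlation rounding [14]. Our zero-sum example rests on the inequality $\max\min\le\min\max$, which also underlies algorithms for strict saddlepoints [4]. Games with zero-sum preferences were studied by Biggar and Shames [3].

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. A *matrix* is a finite array whose entries are pairs of real payoffs. Rows belong to predators and columns to preys. A *subgame* is a restriction to non-empty sets of rows and columns.

## 2 Setting

As in [2], a *problem* is a tuple $G=(\mathcal X,\mathcal Y,f_1,f_2,A\times B)$. The strategy sets $\mathcal X,\mathcal Y$ are finite, the payoff functions are $f_1,f_2:\mathcal X\times\mathcal Y\to\mathbb R$, and the non-empty set $A\times B\subseteq\mathcal X\times\mathcal Y$ is the solution concept. A *class* is any non-empty collection of problems. We use three classes from [2].

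- SINGLETONSOLUTION: $A=\{x^*\}$ and $B=\{y^*\}$.
- ZEROSUM: $f_2=-f_1$.
- STRICTNASH: $f_1(x,y)>f_1(x',y)$ and $f_2(x,y)>f_2(x,y')$ for all $x\in A$, $y\in B$, $x'\notin A$ and $y'\notin B$.

The algorithm has populations $P_t\in\mathcal X^\lambda$ and $Q_t\in\mathcal Y^\lambda$. Each of the $\lambda$ pairs in the next generation is created independently. A selection operator $\mathcal S$ chooses parents $(x,y)$, and the offspring are drawn from mutation distributions $\mathcal M_{\mathcal X}(x)$ and $\mathcal M_{\mathcal Y}(y)$. For $q\in(0,1)$, let MUTATION$(q)$ be the set of pairs of mutation operators satisfying
$$\mathcal M_{\mathcal X}(x)(x)\cdot\mathcal M_{\mathcal Y}(y)(y)\ge q\qquad\text{for all }x,y.$$
The proportion of solution pairs is $z_t=|P_t\cap A|\,|Q_t\cap B|/\lambda^2$.

**Definition 2.1.** The algorithm is *$\gamma$-stable* on $G$ if there is $\delta>0$ such that, for all sufficiently large $\lambda$ and all initial populations with $z_0\ge\gamma$,
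$$\mathbb P[z_t\le\gamma\text{ for some }1\le t\le e^{\delta\lambda}]\le e^{-\delta\lambda}.$$

A lower bound must exclude operators that know the solution in advance, so we specify what selection observes.

**Definition 2.2.** A selection operator is *$k$-local* if it works as follows. It draws $x_1,\dots,x_k$ from $P_t$ and $y_1,\dots,y_k$ from $Q_t$, uniformly and independently. It observes both payoffs of every pair $(x_i,y_j)$, and which draws from the same population are equal. Using only these observations and fresh randomness, it returns some $(x_i,y_j)$. An operator is *local* if it is $k$-local for some $k$.

PDCoEA and TSCoEA are both local. An operator may be designed for a particular class, $q$ and $\gamma$, and its computation is unrestricted.

**Definition 2.3.** An operator *retains* a class $\mathcal G$ at $(\gamma,q)$ if the algorithm is $\gamma$-stable for every $G\in\mathcal G$ and every pair in MUTATION$(q)$. Let $\kappa_{\mathcal G}(\gamma,q)$ be the least $k$ for which some $k$-local operator does so, or $\infty$ if there is none.

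## 3 Stability analysis

### 3.1 General tools

The behaviour of $\kappa_{\mathcal G}$ depends on two properties of the class. The first concerns whether a solution can be recognised when both of its components are in the sample.

**Definition 3.1.** A *trace* of a problem is a triple $(M,i,j)$, where $M$ is the matrix of a list of distinct predators against a list of distinct preys, row $i$ is the only row in $A$, and column $j$ is the only column in $B$. A trace of a class is a trace of one of its problems. The *ambiguity* of $\mathcal G$ is
$$\ell(\mathcal G)=\sup_M|\{(i,j):(M,i,j)\text{ is a trace of }\mathcal G\}|.$$

Reordering a trace, or deleting rows and columns other than $i$ and $j$, gives another trace.

The second property concerns whether one component can be recognised without the other. The *row view* of $(M,i,j)$ is $M$ with column $j$ deleted. The *column view* is $M$ with row $i$ deleted. Neither view reveals $i$ or $j$.

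**Definition 3.2.** A class is *guessable* if there are $K\ge2$, $\varepsilon>0$ and randomised rules $\sigma,\tau$ such that every $K\times K$ trace $(M,i,j)$ satisfies
$$\mathbb P[\sigma(\text{row view})=i]+\mathbb P[\tau(\text{column view})=j]\ge\frac{2+\varepsilon}{K}.\tag{1}$$

Blind guessing achieves $2/K$. Guessability therefore asks only for some advantage at some size. Our main theorem is proved in Appendix A.2.

**Theorem 3.3.** *Let $\mathcal G$ be any class, let $\ell=\ell(\mathcal G)$, and let $q\in(0,1)$. All constants below may depend on $\mathcal G$ and $q$.*

**A1 (Type I)** *Suppose $\ell<\infty$ and $\mathcal G$ is guessable. Then there are $\gamma_1,c>0$ and a single local operator that retains $\mathcal G$ at $(\gamma,q)$ for every $\gamma\in(0,\gamma_1)$. From $z_0\ge\gamma$, it reaches $z_T\ge\gamma_1$ at time $T=\lceil\log_2(1/\gamma)\rceil$ with probability at least $1-2Te^{-c\gamma\lambda}$. If $\mathcal G\subseteq$ SINGLETONSOLUTION, any $\gamma_1\in(0,q/\ell^2)$ may be prescribed.*

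**A2 (Type II)** *Suppose $\ell<\infty$ and $\mathcal G$ is not guessable. Then $\kappa_{\mathcal G}(\gamma,q)=\Theta(\gamma^{-1/4})$ as $\gamma\to0$.*

**A3 (Type III)** *Suppose $\ell=\infty$. Then $\kappa_{\mathcal G}(\gamma,q)=\infty$ for all sufficiently small $\gamma$.*

In particular, if $o(\gamma^{-1/4})$ individuals suffice against some fixed mutation strength, however weak, then a bounded number suffice against every fixed strength. For singleton solutions with $\ell=1$, the range in **A1** matches the limit $\gamma\le q$ of [2, Theorem 3.5].

The exponent has a simple source. Suppose both components have frequency $\sqrt\gamma$. A sample contains both with probability about $k^2\gamma$, and this becomes comparable to their frequency when $k\approx\gamma^{-1/4}$.

Definition 2.1 is violated by even a slight fall below $\gamma$. The next result, proved in Appendix A.3, shows that the failure of a fixed operator on a type II class is much more severe.

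**Theorem 3.4.** *Suppose $\mathcal G$ is not guessable, and let $q,\zeta\in(0,1)$. There is $T=T(q,\zeta)$ with the following property. For every local operator and all sufficiently small $\gamma$, there are $G\in\mathcal G$, a pair in MUTATION$(q)$, and initial populations with $z_0\ge\gamma$, such that $\mathbb P[z_T\le\zeta\gamma]\to1$ as $\lambda\to\infty$.*

Guessability quantifies over all sizes and all rules. For classes defined by comparisons, it can be replaced by a finite list of obstructions. Call $\mathcal G$ *ordinal* if it is closed under applying strictly increasing maps to $f_1$ and to $f_2$ separately. An *ordinal game* is a matrix of which only the two weak orders on its entries are recorded. Whether a marked matrix is a trace of an ordinal class depends only on its ordinal game.

Consider finite words over $\{\mathtt r,\mathtt c,*\}$ with at most one $*$. A position carrying $\mathtt r$ is a row, a position carrying $\mathtt c$ is a column, and the position carrying $*$ is both.

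**Definition 3.5.** A *ladder* assigns to every such word $w$ an ordinal game $\Lambda_w$ on its rows and columns, subject to the following condition. If $w'$ is obtained from $w$ by deleting a letter, or by changing $*$ to $\mathtt r$ or $\mathtt c$, then $\Lambda_{w'}$ is the corresponding restriction of $\Lambda_w$. An ordinal class *contains* the ladder if $(\Lambda_w,*,*)$ is one of its traces for every word $w$ containing $*$.

In a ladder, each component of the solution is an ordinary row or column once its partner is removed. The simplest example is the *needle*, in which $(*,*)$ is best for both players and all other entries tie.

**Theorem 3.6.** *There are finitely many ladders. An ordinal class is guessable if and only if it contains none of them.*

The proof is in Appendix A.4. Its main step turns the absence of a guessing rule into a single array in which many different pairs can each play the role of the solution.

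Given a finite list of marked ordinal games, the class that *forbids* them consists of all problems in SINGLETONSOLUTION having none of them as a trace. Strict equilibrium, strict dominance and unique optimality can all be expressed in this way. The following is proved in Appendix A.5.

**Theorem 3.7.** *There is an algorithm that, given a finite list of marked ordinal games, determines the type of the class that forbids them.*

### 3.2 Applications

We begin with standard solution concepts, including those raised in [2]. The proof is in Appendix A.6.

**Theorem 3.8.** *The classes with the following solution concepts have the stated types.*

| | Solution concept | Type |
|---|---|---|
| **B1** | STRICTNASH $\cap$ ZEROSUM | I |
| **B2** | A strictly dominant predator and the unique best reply to it | I |
| **B3** | The unique maximiser of a common payoff $f_1=f_2$ | II |
| **B4** | The unique maximiser of an exact potential | II |
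| **B5** | STRICTNASH, even in games solvable by iterated strict dominance | III |
| **B6** | $(x^*,x^*)$ for an evolutionarily stable pure strategy of a symmetric game | III |
| **B7** | The players' unique pure max-min strategies in a general-sum game | III |
| **B8** | The unique pure max-min predator of a zero-sum game, with its unique worst-case prey | III |

Small changes in the assumptions can change the type. Consider problems in STRICTNASH $\cap$ SINGLETONSOLUTION, and define three nested classes.

- UNIQUE: the whole game has exactly one pure equilibrium.
- ATMOSTONE: every subgame has at most one pure equilibrium.
- EXACTLYONE: every subgame has exactly one pure equilibrium.

The last class corresponds to the unique sink orientations of two-dimensional grids [8].

**Theorem 3.9.** *UNIQUE has type III, ATMOSTONE has type II, and EXACTLYONE has type I.*

For EXACTLYONE we do not construct a guessing rule. We exclude every ladder by examining words of length at most five, and Theorem 3.6 supplies the rule.

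Our last application concerns algorithm design. Call a local operator *preference-based* if it uses payoffs only through the signs of $f_1(x,y)-f_1(x',y)$ and $f_2(x,y)-f_2(x,y')$. PDCoEA is preference-based. So is any operator built on Pareto dominance or on separate rankings against each opponent.

**Theorem 3.10.** *Fix $q\in(0,1)$. The least $k$ for which a preference-based $k$-local operator retains STRICTNASH $\cap$ ZEROSUM $\cap$ SINGLETONSOLUTION at $(\gamma,q)$ is $\Theta(\gamma^{-1/4})$ as $\gamma\to0$.*

By **B1**, a bounded sample suffices for this class when payoffs against different opponents may be compared. Theorems 3.9 and 3.10 are proved in Appendix A.7.

## 4 Limitations and further directions

Our lower bounds concern local operators. They do not cover archives, information shared between selections, or operators that exploit the encoding of strategies. We count sampled individuals, and the optimal number of payoff evaluations may divide type II further. The constants in our constructions are large and have not been optimised.

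The results concern the retention and growth of a small positive proportion of solutions in large populations. They do not address discovery or the survival of a single copy. It also remains open to classify solutions with more than two essential components, such as supports of mixed equilibria or equilibria of games with more players.

## A Deferred proofs

### A.1 Preliminary results

Besides Chernoff's bound, Pinsker's inequality, König's theorem and the finite minimax theorem, we use two classical results.

- **Ramsey's theorem** [15]. Colour the subsets of $\mathbb N$ of size at most $d$ with finitely many colours. Then there is an infinite *homogeneous* set, within which the colour depends only on the size of the subset. With $[N]$ in place of $\mathbb N$, there is a homogeneous set of any prescribed size once $N$ is large enough in terms of that size, $d$ and the number of colours.
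- **De Finetti's theorem**, in conditional form [1]. Let $\xi_1,\xi_2,\dots$ take values in a finite set. Suppose their joint law with a random element $Y$ is invariant under finite permutations of the $\xi_i$. Then their empirical distribution converges almost surely to some $\varphi$, and given $(\varphi,Y)$ they are independent with law $\varphi$.

A local operator can draw from arbitrary distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$. Write $\mu^{\mathcal S},\nu^{\mathcal S}$ for the two marginal laws of its output, and set
$$a=\mu(A),\quad b=\nu(B),\quad a^{\mathcal S}=\mu^{\mathcal S}(A),\quad b^{\mathcal S}=\nu^{\mathcal S}(B).$$
When $ab>0$, its *gains* are $r_{\mathcal S}=a^{\mathcal S}/a$ and $s_{\mathcal S}=b^{\mathcal S}/b$.

A finite mixture of local operators is local. So is a composition, in which every draw of the outer operator is supplied by a separate, independent run of the inner one. This composes the maps $(\mu,\nu)\mapsto(\mu^{\mathcal S},\nu^{\mathcal S})$.

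The next two lemmas adapt the tools of [2, Section 3.1].

**Lemma A.1.** *Let $0<\gamma<\gamma_1$ and $\theta\in(0,1)$. Suppose that, on every problem in $\mathcal G$,*
$$q(1-\theta)^2a^{\mathcal S}b^{\mathcal S}\ge\min\{2ab,\gamma_1\}\quad\text{whenever }ab\ge\gamma.$$
*Then, under any pair in MUTATION$(q)$ and from any state with $z_t\ge\gamma$, we have $z_{t+1}\ge\min\{2z_t,\gamma_1\}$ with probability at least $1-2e^{-\theta^2\gamma\lambda/2}$. Moreover, $\mathcal S$ retains $\mathcal G$ at $(\gamma,q)$.*

*Proof.* The counts $|P_{t+1}\cap A|$ and $|Q_{t+1}\cap B|$ are binomial. Their success probabilities $a',b'$ satisfy $a'b'\ge qa^{\mathcal S}b^{\mathcal S}\ge\gamma$, so each is at least $\gamma$. By Chernoff's bound, each count falls below $1-\theta$ times its mean with probability at most $e^{-\theta^2\gamma\lambda/2}$. This proves the first claim. Since $\min\{2\gamma,\gamma_1\}>\gamma$, a union bound over generations gives stability with $\delta=\theta^2\gamma/5$. $\square$

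**Lemma A.2.** *Suppose that some $G\in\mathcal G$ with $A\times B\ne\mathcal X\times\mathcal Y$ has rational distributions $\mu,\nu$ satisfying $ab\ge\gamma>qa^{\mathcal S}b^{\mathcal S}$. Then $\mathcal S$ does not retain $\mathcal G$ at $(\gamma,q)$.*

*Proof.* By symmetry, assume $B\ne\mathcal Y$. Let mutation leave predators unchanged, and replace each prey by a fixed element outside $B$ with probability $1-q$. Infinitely many $\lambda$ allow populations with distributions $\mu,\nu$. Along these, $z_1$ converges in probability to $qa^{\mathcal S}b^{\mathcal S}<\gamma$. $\square$

Two operators appear repeatedly. The *uniform* operator $U$ returns one draw from each population, so its gains are $1$.

Suppose $\ell=\ell(\mathcal G)<\infty$. The *list* operator $L_{m,n}$ draws $m$ predators and $n$ preys, removes repeats, and forms their matrix $M$. It returns a uniformly random pair $(i,j)$ for which $(M,i,j)$ is a trace of $\mathcal G$, or its first draws if there is no such pair. Considering the event that exactly one draw lies in each of $A$ and $B$ gives
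$$\mathbb P[L_{m,n}\text{ returns a pair in }A\times B]\ge\frac1\ell\cdot ma(1-a)^{m-1}\cdot nb(1-b)^{n-1}.\tag{2}$$

### A.2 Proof of Theorem 3.3

**A1.** Let $K,\varepsilon,\sigma,\tau$ satisfy (1), where we may assume $\varepsilon\le1$.

*Step 1: guessing.* The operator $\Gamma$ chooses its predator by applying $\sigma$ to the matrix of $K$ predator draws and $K-1$ prey draws. It chooses its prey by applying $\tau$ to a separate sample of $K-1$ predators and $K$ preys.

Put $\Delta=\sum_x\mu(x)^2+\sum_y\nu(y)^2$. Let $E$ be the event that $K-1$ draws from each population contain no repeats and no member of $A$ or $B$. Then
$$\mathbb P[E]\ge1-K(a+b)-K^2\Delta/2.$$
On $E$, inserting any $x\in A$ as row $i$ and any $y\in B$ as column $i$ gives a trace.

The gain $r_\Gamma$ is the sum over $i\in[K]$ of the probability that $\sigma$ returns $i$, given that draw $i$ lies in $A$. The same holds for $s_\Gamma$ and $\tau$. In both sums the remaining draws consist of $K-1$ predators and $K-1$ preys. Applying (1) for each $i$ therefore gives
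$$r_\Gamma+s_\Gamma\ge(2+\varepsilon)\mathbb P[E]\ge2+\varepsilon-3K(a+b)-\tfrac32K^2\Delta.$$

*Step 2: compensating for repeats.* In each population, the operator $N$ makes three draws. It returns the third if the first two are equal, and the first otherwise. Then
$$a^N=a-\sum_{x\in A}\mu(x)^2+a\sum_x\mu(x)^2,$$
and similarly for preys. Hence $r_N+s_N\ge2-(a+b)+\Delta$.

Let $\omega=1/(2K^2)$ and $W=\omega\Gamma+(1-\omega)N$. In the combined bound, the coefficient of $\Delta$ is $1/4-\omega\ge0$. Thus $r_W+s_W\ge2+\omega\varepsilon-2(a+b)$. With $\alpha=\omega\varepsilon/8$, this gives $r_W+s_W\ge2+4\alpha$ whenever $a,b\le\alpha$.

Both gains of $W$ lie in $[0,K]$. Put $\eta=\alpha/K$ and $V=(1-\eta)U+\eta W$. For $a,b\le\alpha$,
$$r_Vs_V=1+\eta(r_W+s_W-2)+\eta^2(r_W-1)(s_W-1)\ge1+3\alpha\eta.$$

*Step 3: one component is common.* Put $\beta=\alpha\eta/4$, $m=\lceil8\ell/(\alpha\beta)\rceil$ and $c_0=\alpha/(2m)$. Define
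$$R=(1-2\beta)V+\beta L_{1,m}+\beta L_{m,1}.$$
Both gains of $R$ are always at least $(1-2\beta)(1-\eta)\ge1/2$.

Suppose $0<ab\le c_0$. If $a,b\le\alpha$, then $r_Rs_R\ge(1-\alpha\eta)(1+3\alpha\eta)\ge1+\alpha\eta$. If $a>\alpha$, then $b\le1/(2m)$, so (2) gives $s_R\ge\beta\alpha m/(2\ell)\ge4$ and hence $r_Rs_R\ge2$. The case $b>\alpha$ is symmetric.

It follows that $a^Rb^R\ge\min\{(1+\alpha\eta)ab,\ c_0/4\}$ for all $\mu,\nu$. By induction, the $d$-fold composition $R^d$ satisfies
$$a^{R^d}b^{R^d}\ge\min\{(1+\alpha\eta)^d\,ab,\ c_0/4\}.\tag{3}$$

*Step 4: conclusion.* Choose $d$ with $(1+\alpha\eta)^d\ge4/q$. Then Lemma A.1 applies to $R^d$ with $\theta=1/4$ and $\gamma_1=qc_0/8$, for every $\gamma<\gamma_1$. Iterating its first conclusion gives the claim about growth.

Now suppose solutions are singletons and $\gamma_1<q/\ell^2$ is prescribed. Choose $\theta\in(0,1/4]$, then $m'$ and $d$, so that
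$$q(1-\theta)^8/\ell^2\ge\gamma_1,\qquad(1-c_0/4)^{m'}\le\theta,\qquad\theta^2(1+\alpha\eta)^d\ge4/q.$$
Let $\mathcal S$ be $R^d$ followed by $\theta U+(1-\theta)L_{m',m'}$.

If the left side of (3) is at least $c_0/4$, then so are both of its factors. The list operator then sees both $x^*$ and $y^*$ with probability at least $(1-\theta)^2$. Since it removes repeats, $a^{\mathcal S}b^{\mathcal S}\ge(1-\theta)^6/\ell^2$. Otherwise, (3) and the uniform component give $a^{\mathcal S}b^{\mathcal S}\ge4ab/q$. In both cases the hypothesis of Lemma A.1 holds.

**A2, upper bound.** Put $D=96\ell/q$ and $m=\lceil(De^{2D})^{1/2}\gamma^{-1/4}\rceil$. Consider the $m$-local operator
$$\mathcal S=\tfrac12U+\tfrac16(L_{m,m}+L_{1,m}+L_{m,1}).$$
We show that $a^{\mathcal S}b^{\mathcal S}\ge4\gamma/q$ whenever $ab\ge\gamma$. Lemma A.1 then applies with $\theta=1/4$ and $\gamma_1=2\gamma$.

The uniform component suffices if $ab\ge16\gamma/q$. Otherwise assume by symmetry that $a\ge b$, so that $a\ge\sqrt\gamma$ and $b\le4\sqrt{\gamma/q}$. For small $\gamma$ we have $mb\le1/2$ and $D/m\le1/2$. We use (2) in two cases.

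- If $a\ge D/m$, the component $L_{1,m}$ gives $s_{\mathcal S}\ge am/(12\ell)\ge8/q$.
- If $a<D/m$, then $(1-a)^{m-1}\ge e^{-2D}$. The component $L_{m,m}$ gives $s_{\mathcal S}\ge m^2ae^{-2D}/(12\ell)\ge8/q$.

Since $r_{\mathcal S}\ge1/2$, the claim follows.

**A2, lower bound.** Choose $\xi\in(0,1)$ with $q(1+2\xi)^4<1$. Let $\mathcal S$ be $k$-local with $k^2\sqrt\gamma\le\xi/4$. Take any $K$ with $2k^3/(K-1)\le\xi$.

We turn $\mathcal S$ into guessing rules for $K\times K$ traces. Given a view, choose $k$ distinct rows and $k$ distinct columns uniformly at random, in random order, and run the decision rule of $\mathcal S$ on them. The rule $\sigma$ returns the selected row and $\tau$ returns the selected column.

On a given trace, their success probabilities are $k\pi_1/K$ and $k\pi_2/K$, where $\pi_1,\pi_2$ are the success probabilities conditional on the solution component being among those chosen. Since $\mathcal G$ is not guessable, some trace satisfies
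$$k(\pi_1+\pi_2)\le2+\xi.$$

Take a problem with this trace, and call its marked strategies $x^*,y^*$. Choose a rational $a\in[\sqrt\gamma,(1+\xi)\sqrt\gamma]$. Let $\mu,\nu$ give mass $a$ to $x^*,y^*$ and spread the rest uniformly over the other strategies of the trace.

Consider samples that contain $x^*$, do not contain $y^*$, and have no repeats. They contribute at most $ka\pi_1$ to $a^{\mathcal S}$. By a union bound, all other samples containing $x^*$ have total probability at most $ka\,(2ka+k^2/(K-1))$. The same estimates hold for preys. Therefore
$$r_{\mathcal S}+s_{\mathcal S}\le2+\xi+4k^2a+\frac{2k^3}{K-1}\le2+4\xi.$$
The AM–GM inequality gives $r_{\mathcal S}s_{\mathcal S}\le(1+2\xi)^2$. Hence $qa^{\mathcal S}b^{\mathcal S}\le q(1+2\xi)^4\gamma<\gamma$. By Lemma A.2, $\kappa_{\mathcal G}(\gamma,q)>\frac12\sqrt\xi\,\gamma^{-1/4}$.

**A3.** For a matrix $M$, regard the pairs $(i,j)$ that make it a trace as the edges of a bipartite graph. By König's theorem, a bipartite graph with more than $(m-1)^2$ edges has a matching of size $m$ or a vertex of degree at least $m$. After restricting and reordering, we find that $\ell=\infty$ if and only if one of the following exists for every $m$:

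1. an $m\times m$ matrix that is a trace when marked at any diagonal entry;
2. a $1\times m$ matrix that is a trace when marked at any entry;
3. an $m\times1$ matrix that is a trace when marked at any entry.

By restriction, we may take the same alternative for all $m$.

In the first case, put $m=\lfloor\gamma^{-1/2}\rfloor$ and let $\mu,\nu$ be uniform on the rows and columns. A local operator has the same output law on indices whichever diagonal entry is the solution. For some diagonal entry, the two marginal probabilities sum to at most $2/m$. The corresponding problem has $a^{\mathcal S}b^{\mathcal S}\le1/m^2=ab$.

In the other two cases, put $m=\lfloor1/\gamma\rfloor$. The same argument gives a problem with $a^{\mathcal S}b^{\mathcal S}\le1/m=ab$.

In every case $ab\ge\gamma>q\,ab$ for small $\gamma$, and Lemma A.2 applies. $\square$

### A.3 Proof of Theorem 3.4

Put $u=\sqrt q$, and choose $T$ with $3Te^{-(1-u)T/3}<\sqrt\zeta/2$. Let $\mathcal S$ be $k$-local. Implied constants depend only on $k$ and $T$.

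Given a $K\times K$ trace with marked strategies $x^*,y^*$, let $\bar\mu,\bar\nu$ be uniform on its unmarked rows and columns. Let mutation replace each individual, with probability $1-u$, by a draw from $\bar\mu$ or $\bar\nu$. As $\lambda\to\infty$, the first $T$ generations converge in probability to the iterates of
$$\mu_{t+1}=u\mu_t^{\mathcal S}+(1-u)\bar\mu,\qquad\nu_{t+1}=u\nu_t^{\mathcal S}+(1-u)\bar\nu.\tag{4}$$
Start with mass $\sqrt\gamma$ on each of $x^*,y^*$, rounded up in finite populations. Distribute the rest according to $\bar\mu,\bar\nu$.

The gain of $x^*$ equals $\sum_{i\le k}\mathbb P[\text{draw }i\text{ is returned}\mid x_i=x^*]$. It lies in $[0,k]$ and is $O(1)$-Lipschitz in $(\mu,\nu)$ with respect to total variation. If $r_t$ is its value at time $t$, then $\mu_T(x^*)=\sqrt\gamma\prod_{t<T}ur_t$.

Define a guessing rule $\sigma$ as follows. On the row view, run (4) using the uniform distributions on all visible rows and columns, both initially and for mutation. Call the resulting predator distributions $\hat\mu_t$, and return a draw from $\frac1T\sum_{t=1}^T\hat\mu_t$. Define $\tau$ symmetrically.

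Each step of (4) increases total variation distances by at most a factor $O(1)$. The gains $\hat r_t$ in the simulation therefore satisfy $\hat r_t=r_t+O(\sqrt\gamma+1/K)$. Put $d_t=K\hat\mu_t(x^*)$. Then
$$d_0=1,\qquad d_{t+1}=u\hat r_td_t+1-u.$$

Since $\mathcal G$ is not guessable, we can choose the trace so that the success probabilities of $\sigma$ and $\tau$ sum to at most $3/K$. Then $\sum_{t=1}^Td_t\le3T$, and Cauchy–Schwarz gives $\sum_{t=1}^T1/d_t\ge T/3$. Consequently
$$\prod_{t<T}u\hat r_t=d_T\prod_{t=1}^T\Big(1-\frac{1-u}{d_t}\Big)\le3Te^{-(1-u)T/3}<\frac{\sqrt\zeta}2.$$
For small $\gamma$ and large $K$, this gives $\mu_T(x^*)<\sqrt{\zeta\gamma}$. The same trace gives $\nu_T(y^*)<\sqrt{\zeta\gamma}$ by the symmetric argument. $\square$

### A.4 Proof of Theorem 3.6

A comparison of two entries involves at most four positions. A ladder is therefore determined by its words of length at most four, so there are finitely many ladders.

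**A class containing a ladder is not guessable.** Suppose an ordinal class satisfies (1). We first make $\sigma$ and $\tau$ depend only on the ordinal game of their input.

Suppose an ordinal view has $n_1$ distinct levels of $f_1$ and $n_2$ of $f_2$. Any set of $n_1+n_2$ natural numbers realises it, with the smallest $n_1$ used for $f_1$ and the rest for $f_2$. Colour each set of at most $2K^2$ natural numbers by the output probabilities of $\sigma,\tau$ on all views that it realises, rounded down to multiples of $\varepsilon/(4K)$. Take an infinite homogeneous set, and define new rules by using one fixed realisation of each ordinal view within it.

Every ordinal trace can be realised in this set, with all values of $f_1$ below those of $f_2$. The new rules therefore satisfy (1) with $\varepsilon/2$.

Now let $w$ be a uniformly random word with one $*$ and $K-1$ copies of each of $\mathtt r,\mathtt c$. The row view of $\Lambda_w$ is determined by the word in which $*$ is changed to $\mathtt r$. Given that word, the marked row is uniform among its $K$ rows. Thus $\sigma$ succeeds with probability exactly $1/K$, and likewise for $\tau$. If the class contains $\Lambda$, this contradicts (1).

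**A class that is not guessable contains a ladder.** We proceed in four steps.

*Step 1: an exchangeable array.* Fix $K$. There are finitely many ordinal $K\times K$ traces. By the minimax theorem, some distribution on them gives total success probability at most $2/K$ to every pair of comparison-based rules.

This remains true after shuffling the rows and columns uniformly, because a rule can perform that shuffle on its own view. Each rule can achieve $1/K$ by guessing blindly, so neither can exceed $1/K$. Hence the marked row is uniform given the row view, and the marked column is uniform given the column view.

Rename the marked row and column $*$, and let $K\to\infty$. A diagonal subsequence argument and Kolmogorov's extension theorem give a random ordinal game on $(\{*\}\cup\mathbb N)^2$. Almost surely, each finite subgame containing $(*,*)$ is a trace marked there. The law has the following symmetries, where all permutations are finite.

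**E1** It is invariant under permuting the unstarred rows, and under permuting the unstarred columns.

**E2** With column $*$ deleted, it is invariant under permuting all rows. With row $*$ deleted, it is invariant under permuting all columns.

*Step 2: finite labels.* Set aside unstarred reference rows $u_1,\dots,u_p$ and columns $v_1,\dots,v_p$, and renumber the others. Label each remaining entry $(x,y)\ne(*,*)$ by its comparisons, in both orders, with the entries $(u_s,v_s)$, $(x,v_s)$ and $(u_s,y)$ for $s\in[p]$. The labels lie in a finite set, and the array of labels satisfies **E1** and **E2**.

We decode a comparison of two entries from their labels as follows. Use the reference entries $(x,v_s)$ if they share row $x$, the entries $(u_s,y)$ if they share column $y$, and the entries $(u_s,v_s)$ otherwise. If some reference entry compares differently with the two, it determines their order. If none does, declare a tie.

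An error requires the two entries to be strictly ordered with no reference entry weakly between them. If both avoid column $*$, or both avoid row $*$, then they and the $p$ references form an exchangeable sequence. Among $p+2$ weakly ordered items, at most $p+1$ pairs are strictly ordered with no other item weakly between them. The error probability is therefore at most
$$(p+1)\Big/\binom{p+2}2=\frac2{p+2}.\tag{5}$$

*Step 3: many solutions in one array.* A *cross* in $[m]$ is a triple $(l,I,J)$, where $l\in[m]$ and $I,J$ are disjoint subsets of $[m]\setminus\{l\}$. Its *cells* are those of $(\{l\}\cup I)\times(\{l\}\cup J)$ other than $(l,l)$.

**Lemma A.3.** *Let $X$ be a random array on $(\{*\}\cup\mathbb N)^2\setminus\{(*,*)\}$ with entries in a finite set, satisfying **E1** and **E2**. For every $m$ and $\eta>0$, there is a random array $(Z_{ij})_{i\ne j\in[m]}$ with the following property. On the cells of every cross $(l,I,J)$, the law of $Z$ is within total variation $\eta$ of the law of $X$ on the same cells with $l$ replaced by $*$.*

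*Proof.* Write $\mathrm H$ for entropy and $\mathrm I$ for mutual information. Let $h_t$ be the conditional entropy of one entry of an unstarred $(t+1)\times(t+1)$ block, given the rest of the block. The sequence $h_t$ decreases to some $h\ge0$. We claim that
$$\mathrm H(X_e\mid X_F)\ge h\tag{6}$$
for every cell $e$ and every finite set $F$ of other cells.

Interchanging rows and columns if necessary, assume $e$ is not in column $*$. Restrict to the finitely many rows met by $F\cup\{e\}$. Write $C_*,C_1,C_2,\dots$ for the resulting columns. By the chain rule,
$$\sum_s\mathrm I(C_*;C_{s+1}\mid C_1,\dots,C_s)\le\mathrm H(C_*)<\infty,$$
so the summands tend to zero.

For each large $s$, **E1** lets us assume that $e$ is in column $s+1$ and that $F$ is in columns $*,1,\dots,s+1$. Let $Y$ consist of all entries of $C_1,\dots,C_{s+1}$ except $X_e$. By **E1** and **E2**, these columns have the law of an unstarred block, so $\mathrm H(X_e\mid Y)\ge h$. Thus
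$$\mathrm H(X_e\mid X_F)\ge\mathrm H(X_e\mid Y)-\mathrm I(X_e;C_*\mid Y)\ge h-\mathrm I(C_*;C_{s+1}\mid C_1,\dots,C_s).$$
Letting $s\to\infty$ proves (6).

Choose $t$ with $m^2(h_t-h)\le2\eta^2$. Let $X_0$ be the block on $[t]^2$. For indices $x,y\notin[t]$, including $*$, define the *profiles*
$$\rho_x=(X_{xj})_{j\le t},\qquad\chi_y=(X_{iy})_{i\le t}.$$
For $(x,y)\ne(*,*)$, the law of $(X_0,\rho_x,\chi_y,X_{xy})$ does not depend on $(x,y)$. Let $\Phi(\cdot\mid X_0,\rho_x,\chi_y)$ be the conditional law of its last coordinate.

Consider a block with at most $m$ rows and $m$ columns outside $[t]$, omitting $(*,*)$. Let it have $n\le m^2$ cells. Let $\Pi$ consist of $X_0$ and the profiles of its rows and columns. Compare the true law of $\Pi$ and the block with the law in which, given $\Pi$, the entries are drawn independently from $\Phi$. The relative entropy is
$$nh_t-\mathrm H(\text{block}\mid\Pi)\le n(h_t-h)\le2\eta^2,$$
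by the chain rule and (6). By Pinsker's inequality, the two laws are within total variation $\eta$.

It remains to reproduce the law of $\Pi$. Let $\varphi$ and $\psi$ be the limiting empirical distributions of the unstarred row and column profiles, and put $\mathcal F=(X_0,\varphi,\psi)$. Permuting the unstarred rows outside $[t]$ leaves $X_0$, $\rho_*$ and all column profiles unchanged. The analogous statement holds for columns.

Two applications of de Finetti's theorem now show that, given $(\mathcal F,\rho_*,\chi_*)$, all unstarred profiles are independent. Row profiles have law $\varphi$ and column profiles have law $\psi$. Exchanging rows $*$ and $t+1$ does not alter $\mathcal F$, so by **E2** the law of $\rho_*$ given $\mathcal F$ is also $\varphi$. Similarly, the law of $\chi_*$ given $\mathcal F$ is $\psi$.

Sample $\mathcal F$. Then sample $m$ independent pairs $(\rho^i,\chi^i)$ from the conditional law of $(\rho_*,\chi_*)$. Finally, draw $Z_{ij}$ independently from $\Phi(\cdot\mid X_0,\rho^i,\chi^j)$ for $i\ne j$.

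In a cross $(l,I,J)$, only the index $l$ contributes both a row and a column. Hence $X_0$ and the profiles of the cross have exactly the law of $\Pi$ for the corresponding starred block. The total variation bound and **E1** complete the proof. $\square$

Apply Lemma A.3 to the labels. Call a labelling of the cells of a cross *valid* if decoding it gives the two views of a single trace marked at $(l,l)$. By (5), the true labels are invalid with probability at most $2m^4/(p+2)$. There are at most $m3^m$ crosses. For large $p$ and small $\eta$, a union bound therefore gives an outcome $Z$ that is valid on every cross.

For disjoint $I,J\subseteq[m]$, let $D[I,J]$ be the decoding of this $Z$ on $I\times J$. When non-empty, it is a view of a cross and hence an ordinal game. These games are consistent under restriction, because decoding is done one comparison at a time.

*Step 4: extracting a ladder.* Fix $n$. Take $N$ large in terms of $n$, and $m$ large in terms of $N$.

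Colour each subset of $[m]$ of size at most four by all the games $D[I,J]$ within it, identifying elements by their rank. Take a homogeneous set of size $4N+1$. Within it, $D[I,J]$ depends only on the word $w$ recording how $I$ and $J$ interleave. Call this game $\Lambda_w$. This defines consistent games for the words without $*$ of length at most $4N+1$.

In the homogeneous set, take the cross with word $(\mathtt{rc})^N*(\mathtt{rc})^N$, and a trace $\Theta$ witnessing its validity. On each side of $*$, number the blocks $\mathtt{rc}$ from left to right by $[N]$. Colour each subset of $[N]$ of size at most $n$ by the restriction of $\Theta$ to $*$ and the blocks with those numbers on both sides. Take a homogeneous set of size $2n$.

Given a word $v*v'$ of length at most $n$, place its unstarred letters in distinct blocks, in order. For $v$, use left blocks numbered by the smallest $n$ elements of this set. For $v'$, use right blocks numbered by the largest $n$. Let $\Lambda_{v*v'}$ be the resulting restriction of $\Theta$.

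By homogeneity, this game does not depend on the placement. It is a trace, and the definition is consistent with deleting letters. It is also consistent with changing $*$ to $\mathtt r$ or $\mathtt c$, because the views of $\Theta$ are games $D[I,J]$.

For every $n$, we have thus met all requirements of Definition 3.5, including containment, on words of length at most $n$. Infinitely many of these assignments agree on words of length at most four. They then agree wherever both are defined, and their union is a ladder contained in the class. $\square$

### A.5 Proof of Theorem 3.7

Suppose each forbidden game has at most $s$ rows and $s$ columns, and put $n=\max\{6,2s\}$. A marked ordinal game is a trace of the class exactly when it contains no forbidden game with the same marked entry.

An assignment satisfying Definition 3.5 on words of length at most $n$ extends uniquely to a ladder. Indeed, each comparison is determined by at most four positions, and transitivity involves at most six. A forbidden game involves at most $2s$ positions, so containment is also determined by words of length at most $n$. Exhaustive search and Theorem 3.6 therefore decide guessability.

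For ambiguity, recall the three kinds of matrix in the proof of **A3**. Call such a matrix *uniformly ordered* if each comparison of two entries depends only on the relative order of their indices, including equalities. In the second and third kinds, ignore the index of the single row or column.

If $\ell=\infty$, Ramsey's theorem gives a uniformly ordered example of size $n$. Conversely, such an example extends to every size by using the same comparison rule. The extension is transitive and avoids the forbidden games under each required marking, since any violation involves at most $n$ indices. Thus $\ell=\infty$ is also decidable by exhaustive search. Theorem 3.3 now determines the type. $\square$

### A.6 Proof of Theorem 3.8

**B1.** The marked entry of a trace is a strict saddlepoint of $f_1$. Two strict saddlepoints cannot share a row or column. If $(i,j)$ and $(i',j')$ shared neither, we would have
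$$f_1(i,j)<f_1(i,j')<f_1(i',j')<f_1(i',j)<f_1(i,j).$$
Thus $\ell=1$.

Take $K=3$. Let $\sigma$ choose a row with the largest minimum of $f_1$, and let $\tau$ choose a column with the smallest maximum. Let $v$ be the marked payoff. The other entries of the marked row exceed $v$, and those of the marked column are below $v$.

If $v$ is at least the max-min value of the unmarked $2\times2$ block, then $\sigma$ is correct. Otherwise $v$ is below its min-max value, and $\tau$ is correct. The total success probability is at least $1>2/3$.

**B2.** A matrix has at most one strictly dominant row, and that row has at most one strict best reply. Thus $\ell=1$. Choosing the dominant row always succeeds, which gives (1) with $K=3$.

**B3 and B4.** An exact potential is a function whose differences under unilateral deviations equal the deviating player's payoff differences. On any subgame, the payoffs determine it up to an additive constant. Hence $\ell=1$ in both classes.

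Both classes contain all games in which both payoffs are $1$ at the solution and $0$ elsewhere. All views of these games are zero. For any $\sigma,\tau$, the least likely row and column therefore violate (1).

**B5 and B6.** Let $f_1=f_2$ be the $m\times m$ identity matrix. Every diagonal entry is a strict equilibrium, and every pure strategy is evolutionarily stable. Thus $\ell=\infty$.

To obtain dominance solvability with solution $(l,l)$, add a row $x'$. Give it payoffs $(1/2,1)$ in column $l$ and $(2,0)$ elsewhere. It strictly dominates every original row except $l$. Once those rows are removed, column $l$ strictly dominates the other columns. Finally, row $l$ dominates $x'$. So the identity matrix is still a trace under every diagonal marking.

**B7.** Start with the zero $m\times m$ matrix and fix $l$. Add a row $x'$ on which $f_1=-2$ and a column $y'$ on which $f_2=-2$. For $i\in[m]$, put $f_1(i,y')=f_2(x',i)=0$ if $i=l$, and $-1$ otherwise. Each player's unique pure max-min strategy is $l$. Hence the zero matrix is a trace under every diagonal marking.

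**B8.** Let $f_1=-f_2$ be minus the identity matrix and fix $l$. Add a column on which $f_1$ is $0$ in row $l$ and $-2$ elsewhere. Row $l$ is the unique pure max-min strategy, and column $l$ is its unique worst case. Again $\ell=\infty$. $\square$

### A.7 Proofs of Theorems 3.9 and 3.10

Both proofs use the *cyclic ladder*. Write a word clockwise around a circle of length $1$. Let $d(x,y)\in(0,1]$ be the clockwise distance from $y$ to $x$, with $d(x,x)=1$. The predator orders entries $(x,y)$ first by the position of $y$ in the word, and then by $d(x,y)$. The prey orders them first by the position of $x$, and then by $d(y,x)$. Each comparison depends only on the relative order of positions, so this is a ladder.

For a word containing $*$, identify the circle with $[0,1)$ so that $*$ is at $0$. Consider the zero-sum game with predator payoff
$$g(x,y)=x-y-\operatorname{sgn}(x-y).$$
In a column $y>0$, we have $g=d-1$ when $d(x,y)<1-y$, and $g=d$ otherwise. In column $0$, we have $g=d-1$ throughout. So $g$ is strictly increasing in $d(x,y)$ within each column. Since $-g(x,y)=g(y,x)$, the analogous statement holds for the prey.

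Therefore each starred game of the cyclic ladder has the same preferences as a zero-sum game. That game has a strict saddlepoint at $(*,*)$ and no ties within a row or column.

*Proof of Theorem 3.9.* UNIQUE contains the dominance-solvable games constructed for **B5**, so it has type III. The other two classes are ordinal and have ambiguity $1$.

A zero-sum game with no ties within rows or columns has at most one pure equilibrium in each subgame. Hence ATMOSTONE contains the cyclic ladder and has type II.

Suppose EXACTLYONE contains a ladder. For a permutation $(l,i,j)$ of $(1,2,3)$, consider the word with $*$ at position $l$, $\mathtt r$ at $i$ and $\mathtt c$ at $j$. The entry $(l,l)$ is an equilibrium of its $2\times2$ game, so $(i,j)$ is not. At least one of the following therefore holds.

- $X_{lij}$: the predator strictly prefers row $l$ to row $i$ against column $j$.
- $Y_{lij}$: the prey strictly prefers column $l$ to column $j$ against row $i$.

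Changing $*$ to $\mathtt r$ shows that $X_{lij}$ and $X_{ilj}$ are opposite comparisons in the same game. Likewise, $Y_{lij}$ and $Y_{jil}$ are incompatible. So at most six of the twelve statements hold, while the six permutations require at least six.

It follows that exactly one statement holds for each permutation, and exactly one in each incompatible pair. The truth of $X_{lij}$ thus changes when $l$ is exchanged with either $i$ or $j$. Hence $X$ holds precisely on the permutations of one parity, and $Y$ precisely on the others.

Now consider $\Lambda_{\mathtt{rcrc}}$, with rows $1,3$ and columns $2,4$. If $X$ holds on even permutations, every step of
$$(1,2)\to(3,2)\to(3,4)\to(1,4)\to(1,2)$$
strictly improves the moving player's payoff. If $X$ holds on odd permutations, the reversed cycle does. In either case this game has no pure equilibrium. But it is a subgame of the trace $\Lambda_{\mathtt{rcrc}*}$, a contradiction. By Theorem 3.6, EXACTLYONE has type I. $\square$

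*Proof of Theorem 3.10.* Let $\mathcal Z$ be the class in the statement. Let $\mathcal P$ consist of all problems with the same strategies, solution and preferences as some member of $\mathcal Z$. The class $\mathcal P$ is ordinal, has ambiguity $1$, and contains the cyclic ladder. It therefore has type II.

A preference-based operator that retains $\mathcal Z$ also retains $\mathcal P$, since it generates the same process on corresponding problems. This gives the lower bound.

Whether a marked matrix is a trace of $\mathcal P$ depends only on its preferences. The operator constructed for $\mathcal P$ in the proof of **A2** is therefore preference-based. It retains $\mathcal Z\subseteq\mathcal P$, which gives the upper bound. $\square$
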